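# A Short Common Proof of Convergence for the Rescaled Block-Iterative EMML and SMART in the Consistent Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $P\ge 0$ and $y>0$, and suppose that $y=Px$ has a nonnegative solution. Byrne showed that the rescaled block-iterative algorithms RBI-EMML and RBI-SMART converge to such a solution, from any positive starting vector and for any choice of subsets. We give one short proof for both. The RBI-SMART successor of a vector never exceeds its RBI-EMML successor. The change in Kullback–Leibler distance to a solution has a logarithmic part, which can be evaluated exactly at the first successor, and a linear part, which can be evaluated exactly at the second. Byrne's improvement inequality follows at once, with the same constant, for every vector between the two. The same calculation identifies the limit of RBI-SMART. The proof uses no auxiliary distance, no normalization of $P$, and no continuity of the iterative step. The subsets may be taken in any order in which each occurs infinitely often.**

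***Index Terms*—Block-iterative methods, EM algorithm, iterative scaling, Kullback–Leibler distance.**

## I. Introduction and Background

In [1], Byrne studied rescaled block-iterative (RBI) versions of two image reconstruction methods, the expectation maximization maximum likelihood method (EMML) and the simultaneous multiplicative algebraic reconstruction technique (SMART). Hudson and Larkin [2] had proved convergence of their ordered subset EM (OSEM) only for balanced subsets. The main theorem of [1] is that, for consistent data, RBI-EMML and RBI-SMART converge to a solution however the subsets are chosen. It comes with a lower bound on the improvement in Kullback–Leibler (KL) distance at each step, and with the statement that RBI-SMART selects the solution nearest to the starting vector.

Several proofs are available for parts of this theorem. The methods of SMART type go back to Darroch and Ratcliff [3], whose argument already uses the inequality of the arithmetic and geometric means. Block versions are treated by Censor and Segman [4], by Censor and Zenios through a Lagrangian [5, Sec. 6.7], and by Byrne [6]. For the EMML with a single block, Zhao [7] gives a short proof that also covers inconsistent data. The simplest treatment of both block algorithms known to us is Byrne's later one [8], [9], in which each algorithm has its own convexity calculation.

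Two questions remain about these proofs. 1) Do the two algorithms need two calculations? 2) To show that a cluster point is a solution, must one follow it around the cycle of subsets, as in [1]? The answer to both is no. 1) Each algorithm evaluates exactly one of the two terms to be estimated, so it is easier to treat them together than to treat them in turn. 2) The improvement inequality holds for any vector that solves the current block, so it can be applied to a cluster point before that point is known to solve the whole system.

The first observation is the one we have not found elsewhere. The second is a known device, used for paracontractions by Elsner, Koltracht, and Neumann [10]; see [11] and [12] for related results with Bregman distances. We identify the RBI-SMART limit by showing that the improvement is the same for all solutions, an idea found in [6] and [13]. No result from any of these works is assumed.

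Throughout, $P$ is a nonnegative $I$ by $J$ matrix and $y$ is a positive vector. A *solution* is a vector $x\ge0$ with $y=Px$, and we assume that one exists. We write $Pz_i$ for $(Pz)_i$. Inequalities between vectors are entrywise. We do not consider inconsistent data or the approximate comparisons of speed made in [1].

We first describe the algorithms, then state the theorem and compare the proofs. The complete proof is in parts A–C of the Appendix. Part D extends it to data with zero entries.

## II. Overview: The Algorithms

### A. The Subsets and Scale Factors

Let $S_1,\dots,S_N$ be nonempty sets with union $\{1,\dots,I\}$, and let $\sum^n$ denote summation over $i\in S_n$. A vector $u\ge0$ *solves block $n$* if $Pu_i=y_i$ for all $i\in S_n$.

Step $k$ uses the subset with index $n(k)$. We assume that each index occurs infinitely often, as it does in the cyclic order $n(k)=k\ (\mathrm{mod}\ N)+1$ of [1].

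Fix numbers

$$m_n\ \ge\ \max_j \sum\nolimits^n P_{i,j}. \tag{1}$$

The rescaled algorithms of [1] have equality in (1). Since $y>0$ and a solution exists, no row of $P$ is zero. Hence $m_n>0$, and for every $z>0$ the ratios

$$r_i=y_i/Pz_i$$

are positive and finite.

### B. The RBI-SMART and RBI-EMML Steps

The RBI-SMART successor of $z>0$ is the vector $g_n(z)$, and the RBI-EMML successor is $a_n(z)$, where

$$g_n(z)_j=z_j\prod_{i\in S_n} r_i^{\,P_{i,j}/m_n}, \tag{2}$$

$$a_n(z)_j=z_j\Big[1+m_n^{-1}\sum\nolimits^n P_{i,j}(r_i-1)\Big]. \tag{3}$$

These are (16) and (18) of [1]. As noted there, the factors multiplying $z_j$ are the geometric and arithmetic means of the same numbers with the same weights. Each $r_i$, $i\in S_n$, has weight $P_{i,j}/m_n$, and the number $1$ has the remaining weight, which is nonnegative by (1). Therefore

$$0<g_n(z)\le a_n(z). \tag{4}$$

### C. The KL Distance

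For $s,t>0$ let $KL(s,t)=s\log(s/t)+t-s$. Put $KL(0,t)=t$ for $t\ge0$, and $KL(s,0)=+\infty$ for $s>0$. For vectors, sum over the entries.

For fixed $u\ge0$, the function $KL(u,\cdot)$ is continuous from the nonnegative orthant into $[0,+\infty]$, vanishes only at $u$, and tends to infinity at infinity. These facts are read off from the scalar formula, whose derivative in $t$ is $1-s/t$. In particular,

$$KL(u,z^k)\to0\quad\text{if and only if}\quad z^k\to u. \tag{5}$$

## III. Improvement and Convergence

### A. The Improvement in One Step

*Lemma 1:* Let $z>0$ and $g_n(z)\le z'\le a_n(z)$. If $u\ge 0$ solves block $n$, then

$$KL(u,z)-KL(u,z')\ \ge\ m_n^{-1}\sum\nolimits^n KL(y_i,Pz_i). \tag{6}$$

The left side is $\sum_j u_j\log(z'_j/z_j)-\sum_j(z'_j-z_j)$. The proof consists of replacing $z'$ by $g_n(z)$ in the first sum and by $a_n(z)$ in the second. The result is exactly the right side.

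### B. The Convergence Theorem

*Theorem 1:* Let $P\ge0$ and $y>0$, and suppose that $y=Px$ has a nonnegative solution. Choose the subsets, their order, and the $m_n$ as in Section II-A. Let $x^0>0$, and let $\{x^k\}$ be any sequence with

$$g_{n(k)}(x^k)\ \le\ x^{k+1}\ \le\ a_{n(k)}(x^k),\qquad k=0,1,\dots. \tag{7}$$

By (4), RBI-SMART and RBI-EMML both generate such sequences. The following hold.

1) For every solution $x$ and every $k$, with $n=n(k)$,

$$KL(x,x^k)-KL(x,x^{k+1})\ \ge\ m_n^{-1}\sum\nolimits^n KL(y_i,Px^k_i). \tag{8}$$

2) The sequence $\{x^k\}$ converges to a solution $x^*$.

3) For RBI-SMART, every solution $x$ satisfies

$$KL(x,x^0)=KL(x,x^*)+KL(x^*,x^0). \tag{9}$$

Thus the RBI-SMART limit is the unique solution minimizing $KL(x,x^0)$, and it does not depend on the subsets or their order.

Inequality (8) is (17) and (38) of [1], including the acceleration factor $m_n^{-1}$. The theorem does not require a strictly positive solution.

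## IV. The Proof Compared to Earlier Proofs

### A. The Improvement Inequality

In [1] the EMML case of (8) comes from the concavity of the logarithm. The SMART case is obtained by alternating minimization. It needs a decomposition of the KL distance (Lemma 2 there), the resulting contraction of KL under $P$ (Corollary 2), an auxiliary distance (A4), and an identity for that distance (Lemma A1).

The later treatment [8], [9] replaces these by the convexity of the exponential. There are then two parallel calculations, each evaluating one sum and estimating another. The estimate for either algorithm reproduces the sum that is exact for the other. Lemma 1 keeps only the two exact evaluations, and the single comparison (4) does the work of both estimates. The saving is smaller here than against [1], since those calculations are already elementary.

### B. The Passage to the Limit

In [1] the iterates are divided into residue classes modulo $N$. The successor of a cluster point is shown to be a cluster point, and then to be the same point, and this is repeated around the cycle. That argument requires the step to be defined and continuous at cluster points, which may have zero entries.

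Our proof of convergence uses only (6) and the properties of KL in Section II-C. It never applies the algorithm to a cluster point, and it never returns to (2) or (3), not even to show that $x^{k+1}-x^k\to0$. For this reason the order need not be cyclic, and the choice in (7) need not follow any rule.

### C. The Limit of RBI-SMART

Identifying the limit requires an exact expression for the improvement that does not involve the solution. In the framework of [1], the auxiliary distance supplies one. Here the expression is already part of the proof of Lemma 1.

## V. Special Cases and Weights

The other multiplicative algorithms of [1] are covered by Theorem 1, always in the consistent case.

Subsets with one member give the row-action methods RMART and REMART. If all $P_{i,j}\le1$, the same subsets with $m_n=1$ give MART and EMART.

Suppose that the columns of $P$ sum to one. The choice $m_n=1$ then gives BI-SMART and BI-EMML, which for $N=1$ are SMART and EMML. If the subsets form a balanced partition, so that $\sum^nP_{i,j}=1/N$, then (3) with $m_n=1/N$ is OSEM.

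The theorem itself places no condition on the column sums, so it includes the unnormalized methods of [1, Sec. VII]. Weights $w_j>0$ are handled, as there, by a change of variables. Put $Q_{i,j}=P_{i,j}/w_j$ and $v_j=w_jx_j$. Then $Qv=Px$ and $KL(v,v^0)=\sum_jw_jKL(x_j,x^0_j)$, so RBI-SMART applied to $y=Qv$ finds the solution minimizing this weighted distance.

Condition (7) also allows one to switch between the two algorithms at any step, and even from one entry to another.

## VI. Conclusions

For a consistent nonnegative system, the convergence of RBI-EMML and RBI-SMART rests on one fact: each new iterate lies between the geometric and the arithmetic successor of the old one. Two interchanges of summation turn this fact into the improvement inequality. One cluster point argument then gives convergence, provided that every subset is used infinitely often.

## Appendix

### A. Proof of Lemma 1

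By (4) we have $z'>0$, and the definition of KL gives

$$KL(u,z)-KL(u,z')=\sum_j u_j\log\frac{z'_j}{z_j}-\sum_j(z'_j-z_j). \tag{A1}$$

Interchange the order of summation, using (2) with $Pu_i=y_i$, and (3) with $r_iPz_i=y_i$. This gives

$$\sum_j u_j\log\frac{g_n(z)_j}{z_j}=m_n^{-1}\sum\nolimits^n y_i\log r_i, \tag{A2}$$

$$\sum_j\big(a_n(z)_j-z_j\big)=m_n^{-1}\sum\nolimits^n (y_i-Pz_i). \tag{A3}$$

Since $g_n(z)\le z'\le a_n(z)$, the quantity (A1) is at least (A2) minus (A3). That difference is $m_n^{-1}\sum^nKL(y_i,Pz_i)$. ∎

### B. Convergence to a Solution

All iterates are positive, by (4) and (7). Part 1) of Theorem 1 is Lemma 1 with $u=x$.

For part 2), fix a solution $x$ and let $e_k\ge0$ be the right side of (8). The nonnegative sequence $\{KL(x,x^k)\}$ is nonincreasing, so $\{x^k\}$ is bounded and $e_k\to0$. Choose a convergent subsequence $x^{k_l}\to x^*$.

Call step $k$ *bad* if $x^*$ does not solve block $n(k)$. Suppose that there are infinitely many bad steps, and let $b_l$ be the first one with $b_l\ge k_l$. Lemma 1 applies with $u=x^*$ at each step $k$ with $k_l\le k<b_l$, so

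$$KL(x^*,x^{b_l})\le KL(x^*,x^{k_l})\to0.$$

Hence $x^{b_l}\to x^*$, by (5). Some index $n$ equals $n(b_l)$ for infinitely many $l$, and $x^*$ does not solve that block. Along these $l$,

$$e_{b_l}\to m_n^{-1}\sum\nolimits^nKL(y_i,Px^*_i)\in(0,+\infty],$$

which contradicts $e_k\to0$.

So only finitely many steps are bad. Each block is used infinitely often, and therefore $x^*$ is a solution. By (8), $\{KL(x^*,x^k)\}$ is nonincreasing. It has a subsequence tending to zero, so $x^k\to x^*$, by (5). ∎

### C. The RBI-SMART Limit

When $z'=g_n(z)$, equations (A1) and (A2) show that $KL(u,z)-KL(u,z')$ has the same value for all solutions $u$. Take $u=x$ and $u=x^*$ and add over the first $k$ steps:

$$KL(x,x^0)-KL(x,x^k)=KL(x^*,x^0)-KL(x^*,x^k).$$

Letting $k\to\infty$ gives (9). Since $KL(x,x^*)>0$ for $x\ne x^*$, the solution $x^*$ is the unique minimizer. This completes the proof of Theorem 1. ∎

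### D. Data with Zero Entries

The proof above covers the case $y>0$ treated in [1]. Theorem 1 also holds for $y\ge0$, provided that each $m_n$ is chosen positive, we set $r_i=0$ when $y_i=0$, and we read $0^0=1$ in (2).

With these conventions, both successors are defined for every $z\ge0$ such that $Pz_i>0$ whenever $y_i>0$, and $0\le g_n(z)\le a_n(z)$. We claim that Lemma 1 holds for such $z$ if $KL(u,z)<\infty$. Suppose $u_j>0$. Then $z_j>0$, and every $i\in S_n$ with $P_{i,j}>0$ has $y_i=Pu_i>0$. Thus $z'_j\ge g_n(z)_j>0$. Equations (A1)–(A3) now hold with the logarithmic sums restricted to $u_j>0$ and $y_i>0$, and the claim follows.

Let $x$ be a solution. If $KL(x,x^k)$ is finite, then $Px^k_i>0$ whenever $y_i>0$. The next step is therefore defined, and $KL(x,x^{k+1})$ is finite by the claim. By induction the whole sequence is defined and satisfies (8).

Finally, by (3) and (7), an entry that becomes zero stays zero. Every cluster point $x^*$ therefore has $KL(x^*,x^k)<\infty$ for all $k$, and the arguments for convergence and for (9) apply unchanged. ∎
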